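# YOUR DENOISER KNOWS THE SCORE WHEN ITS NOISE SOLVES A DIFFERENTIAL EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The density-slope estimate of local intrinsic dimension (LID) uses two fields: the posterior-mean denoiser and the score. A flow-matching model learns only the first. For Gaussian and radial Student sources the estimate can be computed from this field alone, whereas a logistic source has been handled by training a second network. We determine when derivatives of the first network can replace the second. Our main result is a dichotomy for smooth positive source densities with a nondegenerate mode. If the density satisfies one linear differential equation of a specified form, then for generic data the entire score is a rational function of finitely many derivatives of the denoiser at the query. Otherwise no function of finitely many derivatives determines the score or the density slope. For i.i.d. coordinates, the first case occurs exactly when the marginal density solves a linear ODE with polynomial coefficients. In dimension at least two, every isotropic source falls in the first case, through a single second-order formula that does not involve its radial profile. Among even sources peaked at the origin, first derivatives suffice for all data only for Gaussian and Student noise. For logistic noise the obstruction survives as the noise vanishes: laws of different local dimensions can share the same limiting derivatives to any prescribed order.

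## 1 INTRODUCTION

A generative model trained by denoising carries information about the local geometry of its data. Some of this information is available by differentiating the network at one input. The rest requires integrating a sampling trajectory or fitting another model.

Consider data $X\sim\mu$ in $\mathbb R^D$ and an observation $Y=X+\varepsilon Z$, where $Z$ is independent of $X$ and has density $K$. Let $\rho$ be the density of $Y$, let $s=\nabla\log\rho$ be its score, and let $b=\mathbb E[X\mid Y]$. LIDL and FLIPD estimate dimension from the scale derivative of $\log\rho$ (Tempczyk et al., 2022; Kamkari et al., 2024). Anonymous (2027) justify this *Full* readout for non-Gaussian $K$. They split it into *Response*, the Jacobian trace of $b$, and a correction that contains $s$ and matters at boundaries.

A flow-matching velocity determines $b$, but its relation to $s$ depends on the source. Appendix K of Anonymous (2027) shows that the value of $b$ determines the score only for Gaussian noise. It also gives first-derivative formulas for Full for radial Student noise and for a compactly supported analogue. For logistic noise those authors train an additional network, and they do not classify the kernels that allow one to avoid it.

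Automatic differentiation supplies derivatives of every order, and each order reveals further posterior averages. This suggests a question: *for which sources do finitely many derivatives of the denoiser, at one query, determine the score there?*

The main contributions are as follows.

- **A necessary and sufficient condition.** One linear relation among derivatives of the kernel gives a rational formula for the whole score. Without such a relation, no formula of finite order exists (Theorem 2.3).
- **Low-order formulas.** One second-order formula covers all isotropic sources (Theorem 3.1). Among even sources peaked at the origin, we classify those with a first-order formula valid for all data (Theorem 3.2).
- **An obstruction for dimension itself.** For logistic noise, no finite collection of limiting denoiser derivatives identifies LID (Theorem 4.1).

## 2 A Master Theorem for One-Network Readouts

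### 2.1 What a network shows at one query

Throughout, data laws have compact support and $K$ is a positive $C^\infty$ probability density. We assume that $f=\log K$ has a *nondegenerate mode*: a critical point $z_*$ with negative definite Hessian.

We regard all fields as functions of the *query* $(\varepsilon,y)$ and work with the noise prediction
$$m=\mathbb E[Z\mid Y=y]=(y-b)/\varepsilon .$$
It is a known affine transformation of the flow-matching velocity. Response and Full are
$$R=D-\varepsilon\operatorname{div}m,\qquad F=D+\varepsilon\partial_\varepsilon\log\rho=R-\varepsilon\,m^\top s. \tag{1}$$
Differentiating the network up to $n$ times reveals
$$\mathcal J_n=\big(\varepsilon^{|\alpha|}\partial^\alpha m(\varepsilon,y)\big)_{|\alpha|\le n},$$
where $\partial^\alpha$ includes derivatives in both $\varepsilon$ and $y$.

**Definition 2.1** (Closure)**.** A *closure of order $n$* consists of a polynomial $\Delta$ and a polynomial vector $Q$ such that
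$$\Delta(\mathcal J_n)\,\varepsilon s=Q(\mathcal J_n) \tag{2}$$
for every data law and query, with $\Delta(\mathcal J_n)\ne0$ for at least one law and query.

The denominator is then nonzero *generically*, in the following sense. For each query there are finitely many points such that, starting from any law, almost every choice of added masses at these points makes $\Delta\neq0$ (Lemma A.1). By (1), a closure also computes Full.

### 2.2 From conservation of mass to a class of kernels

Every kernel satisfies the continuity equation $\partial_\varepsilon\rho+\operatorname{div}(\rho m)=0$. Locally this does not determine $\rho$ from $m$, since $\rho$ can be multiplied by any function that is constant along the flow of $m$. Removing this freedom requires a second equation. Write $\mathcal E=z^\top\nabla$.

**Definition 2.2** (Class L)**.** The kernel belongs to *class L* if the family
$$\mathcal E^j\partial^\beta(z_iK),\qquad j\ge0,\quad\beta\in\mathbb N^D,\quad1\le i\le D,$$
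is linearly dependent over $\mathbb R$.

By Lemma A.2, these are exactly the kernels for which $(\rho,\rho m)$ obeys a further linear differential equation valid for all data.

### 2.3 The dichotomy and its consequences

**Theorem 2.3** (Master theorem)**.**

*(i) If $K$ belongs to class L, it has a closure of finite order.*

*(ii) If $K$ does not belong to class L, then for every $n$ and every query there is a finite set with the following property. For each law that charges every point of this set, and each sufficiently small $g\in\mathbb R^D$, some law has the same $\mathcal J_n$, score $s+g$, and Full readout $F-\varepsilon m^\top g$.*

In (i), a single scalar equation recovers all $D$ components of the score. Part (ii) excludes every function of $\mathcal J_n$, however irregular, and it applies to laws arbitrarily close in total variation to any given law. Proofs are in Appendices A and B.

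A function is *D-finite* if its partial derivatives span a finite-dimensional space over the rational functions. In one variable, this means that it solves a nonzero linear ODE with polynomial coefficients.

**Corollary 2.4** (Independent coordinates)**.** *Every D-finite kernel has a closure. A kernel $K(z)=\prod_jk(z_j)$ has a closure if and only if $k$ is D-finite.*

Product Student sources and finite Gaussian mixtures therefore have closures. The logistic and hyperbolic-secant densities have infinitely many complex poles, so they are not D-finite and their products have no closure of any order.

**Corollary 2.5** (One Gaussian coordinate suffices)**.** *If $Z_1$ is standard Gaussian and independent of the other coordinates, then $K$ has a closure, whatever the law of those coordinates.*

Both corollaries are proved in Appendix C.

## 3 Explicit Readouts for Symmetric Sources

Table 1 collects the main cases. Symmetry reduces the order of the closure to at most two.

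Table 1: Recovering the score from the exact denoiser.

| Source | Order | Valid for | Reference |
|---|---|---|---|
| Gaussian | 0 | all data | Robbins (1956) |
| Elliptical Student | 1 | all data | Anonymous (2027); Thm. 3.2 |
| Any radial kernel, $D\ge2$ | 2 | generic data | Thm. 3.1 |
| D-finite, e.g. product Student | finite | generic data | Cor. 2.4 |
| One independent Gaussian coordinate | finite | generic data | Cor. 2.5 |
| Product logistic | none | — | Cor. 2.4 |

Let $A=J_ym$. For a vector field $v$, put
$$\mathcal Lv=\partial_\varepsilon v+(J_yv)m+A^\top v .$$
Where $m\ne0$, define
$$s_\perp=\frac{(A-A^\top)m}{\|m\|^2},\qquad g=\Big(I-\frac{mm^\top}{\|m\|^2}\Big)\mathcal Lm .$$

**Theorem 3.1** (One formula for all isotropic sources)**.** *Let $D\ge2$ and let $K$ be radial. Wherever $m\neq0$ and $g\ne0$,*
$$s=s_\perp-\frac{g^\top(\mathcal Ls_\perp+\nabla\operatorname{div}m)}{\|g\|^2}\;m . \tag{3}$$
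*For every radial $K$, this is a closure of order two.*

The antisymmetric part of the Jacobian gives the component of the score orthogonal to $m$. The remaining component, which is the one Full needs, is fixed by the way $m$ turns relative to the flow. The radial profile never appears, so (3) applies even when it is unknown. Elliptical sources reduce to this case by a linear change of coordinates.

**Theorem 3.2** (First-order readouts)**.** *Let $K$ be even, with $z_*=0$. The following are equivalent:*

1. *$F$ is a function of $\mathcal J_1$ for all data laws.*
2. *$\varepsilon s$ is a function of $\mathcal J_1$ for all data laws.*
3. *$K$ is Gaussian, or $K(z)\propto(1+z^\top\Sigma^{-1}z)^{-(D+\nu)/2}$ with $\Sigma\succ0$ and $\nu>0$.*

*If $K$ is also radial and these conditions fail, it has no closure of order one.*

For these remaining radial kernels, the order in Theorem 3.1 is thus optimal. Both theorems are proved in Appendix D.

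## 4 Dimension under a Logistic Source

Theorem 2.3 concerns a fixed noise scale. It leaves open whether the missing information becomes irrelevant as $\varepsilon\downarrow0$. This does happen at smooth interior points, where Response converges to LID. It does not happen throughout the range in which Full is consistent.

As in Anonymous (2027), LID at the origin means $\lim_{r\downarrow0}\log\mu(B(0,r))/\log r$, which need not be an integer.

**Theorem 4.1** (Different dimensions, identical derivatives)**.** *Let $D\ge2$, let $K$ be product logistic, and fix $n$. Every $d_*>0$ outside a discrete set has a neighborhood on which there are laws $\mu_d$ with the following properties.*

1. *The law $\mu_d$ is $d$-homogeneous near the origin. In particular, its LID there is $d$, and $F(\varepsilon,0)\to d$.*
2. *The limit of $\mathcal J_n(\varepsilon,0)$ as $\varepsilon\downarrow0$ exists and does not depend on $d$.*

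The laws have power densities on finitely many segments meeting at the origin. The proof is in Appendix E.

## 5 Conclusion

Whether denoiser derivatives can replace a score network is decided by a linear differential equation for the source. Isotropy, D-finiteness and a single Gaussian coordinate each supply one. The product-logistic source has none, so its Full readout needs information beyond finitely many derivatives at the query.

These results concern exact fields. The denominators can vanish at special configurations; for example, $g=0$ in (3) for a point mass. We make no claim about stability under errors in a learned denoiser, and the order produced by the general proof may be large.

## 6 Related Work

The closest work is Appendix K of Anonymous (2027), which contains the order-zero characterization and the Student formula. Their compactly supported example lies outside our positivity assumption. Student sources for flow matching are developed by Pandey et al. (2024).

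Tweedie's formula links the Gaussian denoiser and score (Robbins, 1956; Efron, 2011). Raphan & Simoncelli (2011) extend it to general noise by expressing the denoiser through an operator applied to the noisy density. That operator is generally nonlocal, and it runs in the opposite direction to (2). Leban (2026) recovers the score for Gibbs noise from the full posterior law. Tang et al. (2026) derive Tweedie formulas for diffusions with state-dependent coefficients. Here the noise is additive, and only the posterior mean is available.

Several of our tools are classical. D-finite functions are studied by Stanley (1980), and the dimension count in Appendix C follows Lipshitz (1988). Differentiating a constraint repeatedly along a flow is the basic device of nonlinear observability (Hermann & Krener, 1977). The first-order relations in Appendix A.3 are multivariate versions of the equation of Pearson (1895). That $zK(z)$ is a gradient for radial $K$ is standard in shrinkage estimation (Fourdrinier et al., 2018).

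## REFERENCES

Anonymous. Your generative model is secretly a data dimensionality estimator. Under review at *ICLR*, 2027.

B. Efron. Tweedie's formula and selection bias. *JASA*, 106, 2011.

D. Fourdrinier, W. Strawderman, and M. Wells. *Shrinkage Estimation*. Springer, 2018.

W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 1991.

R. Hermann and A. Krener. Nonlinear controllability and observability. *IEEE Transactions on Automatic Control*, 22, 1977.

H. Kamkari, B. Ross, R. Hosseinzadeh, J. Cresswell, and G. Loaiza-Ganem. A geometric view of data complexity: Efficient local intrinsic dimension estimation with diffusion models. *NeurIPS*, 2024.

A. Leban. Energy-Tweedie: Score meets score, energy meets energy. arXiv:2512.23818, 2026 version.

L. Lipshitz. The diagonal of a D-finite power series is D-finite. *Journal of Algebra*, 113, 1988.

K. Pandey et al. Heavy-tailed diffusion models. arXiv:2410.14171, 2024.

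K. Pearson. Contributions to the mathematical theory of evolution, II. *Philosophical Transactions of the Royal Society A*, 186, 1895.

M. Raphan and E. Simoncelli. Least squares estimation without priors or supervision. *Neural Computation*, 23, 2011.

H. Robbins. An empirical Bayes approach to statistics. *Third Berkeley Symposium*, 1956.

R. Stanley. Differentiably finite power series. *European Journal of Combinatorics*, 1, 1980.

W. Tang, N. Touzi, Z. Zhang, and X. Y. Zhou. Tweedie's formulae and diffusion generative models beyond Gaussian. arXiv:2605.19391, 2026.

P. Tempczyk et al. LIDL: Local intrinsic dimension estimation using approximate likelihood. *ICML*, 2022.

---

## A The Probability Current and Its Relations

The denoiser is a ratio of two quantities that are linear in the data law. This appendix describes the linear equations that those quantities satisfy.

### A.1 Jets of the current

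Define the *current*, a vector field in the $D+1$ variables $(\varepsilon,y)$, by
$$u_\mu=(u_0,u')=\rho\,(1,m)=\int\varepsilon^{-D}K\Big(\frac{y-a}\varepsilon\Big)\Big(1,\frac{y-a}\varepsilon\Big)\,\mu(\mathrm da).$$
Direct differentiation gives
$$\operatorname{Div}u:=\partial_\varepsilon u_0+\operatorname{div}u'=0,$$
which also proves the last equality in (1).

Replacing $X$ by $(X-y)/\varepsilon$ moves the query to $o=(1,0)$ and preserves $\mathcal J_n$, $\varepsilon s$ and $F$. We therefore work at $o$. The *jet* $j^nu$ is the Taylor polynomial of degree $n$ there, and products of jets are truncated at degree $n$.

Let $\mathcal S_n$ be the span of the jets $j^nu_{\delta_a}$, $a\in\mathbb R^D$. It contains every $j^nu_\mu$. It is contained in the space $\mathcal V_n$ of jets of divergence-free fields. Fix *basis points* $a_1,\dots,a_r$ whose jets form a basis of $\mathcal S_n$. Through $m=u'/u_0$, the array $\mathcal J_n$ is a rational function on $\mathcal S_n$.

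**Lemma A.1.** *(a) If a polynomial $\Delta(\mathcal J_n)$ does not vanish identically on $\mathcal S_n$, then for every $\mu$ it is nonzero for the normalization of $\mu+\sum t_i\delta_{a_i}$, for almost every $t\in(0,\infty)^r$.*

*(b) If $\mu$ charges every basis point, each element of $\mathcal S_n$ near $j^nu_\mu$ is the jet of the current of a positive measure.*

*Proof.* The map $t\mapsto j^nu_{\mu+\sum t_i\delta_{a_i}}$ is an affine isomorphism from $\mathbb R^r$ onto $\mathcal S_n$. A nonzero rational function vanishes only on a null set, which gives (a). Small $t$ preserves positivity in (b). Normalization changes neither $m$ nor $s$. □

### A.2 Relations

A *relation* is an operator
$$Pu=\sum_{|\alpha|\le p}\varepsilon^{|\alpha|}c_\alpha^\top\partial^\alpha u,\qquad c_\alpha\in\mathbb R^{D+1},$$
that annihilates all currents. For any operator of this form, $Pu_{\delta_a}=\varepsilon^{-D}k_P((y-a)/\varepsilon)$ for a single function $k_P$. Hence relations of order at most $n$ correspond exactly to linear functionals on $n$-jets that vanish on $\mathcal S_n$. We call a relation *nontrivial* if its functional does not vanish on $\mathcal V_n$.

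**Lemma A.2.** *The kernel belongs to class L if and only if it has a nontrivial relation, that is, $\mathcal S_n\ne\mathcal V_n$ for some $n$.*

*Proof.* Put $\theta=\varepsilon\partial_\varepsilon$. The operators $\varepsilon^{|\alpha|}\partial^\alpha$ span an algebra with basis $\theta^j(\varepsilon\partial_y)^\beta$. On functions $\varepsilon^{-D}k(y/\varepsilon)$, the operators $\theta$ and $\varepsilon\partial_y$ act on $k$ as $-D-\mathcal E$ and $\partial_z$. Class L therefore means that some nonzero relation involves only $u'$. Such a relation is nontrivial, because any $u'$ can be completed to a divergence-free field by integrating in $\varepsilon$.

Conversely, take a nontrivial relation. Subtracting a left multiple of $\varepsilon\operatorname{Div}$ brings it to the nonzero form $Bu_0+P'u'$, where $B$ is a polynomial in $\varepsilon\partial_y$. If $B=0$, we are done.

Otherwise $\dot B=[\theta,B]$ is also a polynomial in $\varepsilon\partial_y$, so $(B\theta-\dot B)B=B^2\theta$. Applying $B\theta-\dot B$ and using the continuity equation gives the relation
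$$(B\theta-\dot B)P'u'-B^2\varepsilon\operatorname{div}u' .$$
If $P'=0$, only the second term is present, and it is nonzero. If $P'\ne0$, the first term has positive degree in $\theta$ and cannot cancel the second. In both cases the relation is nonzero and involves only $u'$. □

### A.3 First-order relations

Write $\hat z=(1,z)$. For $h=(h_0,h')\in\mathbb R^{D+1}$, put $\pi_zh=h'-h_0z$. Since $u_{\delta_0}=\varepsilon^{-D-1}K(y/\varepsilon)\,(\varepsilon,y)$, the value and Jacobian of $u_{\delta_{-z}}/K(z)$ at $o$ are
$$\big(\hat z,\ I+\hat z\,G(z)^\top\big),\qquad G(z)^\top h=-(D+1)h_0+\nabla f(z)^\top\pi_zh. \tag{4}$$
For a matrix $C$, let $Y_C(z)=\pi_zC\hat z$. By (4), $\operatorname{Div}(Cu)$ is the leading part of a first-order relation exactly when $C$ lies in
$$\mathcal C=\{C:\ Y_C^\top\nabla f\text{ is an affine function of }z\}.$$
This space contains $I$. By linear duality, a jet with value zero and Jacobian $U$ satisfies
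$$(0,U)\in\mathcal S_1\iff\operatorname{tr}(CU)=0\ \text{ for all }C\in\mathcal C. \tag{5}$$

## B Proof of the Master Theorem

Two currents have the same $\mathcal J_n$ exactly when their jets differ by a scalar factor. We first construct such factors outside class L. We then show that inside class L they generically have zero gradient.

### B.1 Kernels outside class L

Here $\mathcal S_n=\mathcal V_n$. Let $\mu$ charge the basis points and write $u=u_\mu$. Since $u_0>0$, the method of characteristics solves
$$u^\top\nabla w=0,\qquad w(1,y)=g^\top y$$
near $o$, linearly in $g$. The field $(1+w)u$ is divergence-free. For small $g$, Lemma A.1(b) realizes its jet by a positive measure. That measure has the same $\mathcal J_n$ and has score $s+g$. Equation (1) gives its Full readout. This proves (ii) for $n\ge1$, and hence also for $n=0$.

### B.2 Rigid jets give a closure

Call $u\in\mathcal S_n$ *rigid* if every scalar jet $w$ with $wu\in\mathcal S_n$ has $\nabla w(o)=0$.

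**Proposition B.1.** *If $K$ belongs to class L, the rigid jets contain a nonempty open subset of $\mathcal S_n$ for some $n$.*

This implies (i) as follows. The conditions
$$r(o)=1,\qquad r\,(1,m)\in\mathcal S_n$$
form a linear system for a scalar jet $r$, with coefficients polynomial in $\mathcal J_n$. It has the solution $u_0/u_0(o)$.

Let $\Delta_0$ be a largest minor of the coefficient matrix that does not vanish identically on $\mathcal S_n$. Where $\Delta_0\ne0$, Cramer's rule with the remaining unknowns set to zero gives a solution $r^*$ for which $\Delta_0r^*$ is polynomial in $\mathcal J_n$.

At a rigid jet, $r^*/u_0$ has zero gradient, so $\nabla_yr^*(o)=\nabla_yu_0(o)/u_0(o)$. Both sides are rational on $\mathcal S_n$ and agree on an open set. They therefore agree wherever $\Delta_0\neq0$. Multiplying by $\Delta=\Delta_0^2$ gives (2) everywhere, and Lemma A.1(a) supplies a law with $\Delta\ne0$.

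The rest of this appendix proves the proposition.

### B.3 Reduction to constant coefficients

The vectors $\hat z$ span $\mathbb R^{D+1}$, so $\mathcal S_0=\mathcal V_0$. Let $p\ge1$ be the least index with $\mathcal S_p\ne\mathcal V_p$. Choose a nontrivial relation $P$ of order $p$, and let $P_*=\sum_{|\alpha|=p}c_\alpha^\top\partial^\alpha$ be its leading part at $o$.

Let $\mathcal W_e$ denote the divergence-free homogeneous polynomial fields of degree $e$. Then
$$P_*\mathcal W_p\ne\{0\}. \tag{6}$$
Otherwise the functional of $P$ on $\mathcal V_p$ would factor through $\mathcal V_{p-1}=\mathcal S_{p-1}$. It vanishes on $\mathcal S_p$, which maps onto $\mathcal S_{p-1}$, so $P$ would be trivial.

Call a polynomial field $v=\sum_ev_e$ *attainable* if each homogeneous part $v_e$, viewed as an $e$-jet, lies in $\mathcal S_e$. Every divergence-free field of degree less than $p$ is attainable.

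Given a field $v(h)$ and an operator $\widetilde P$ of order at most $p$, define
$$Vw=v^\top\nabla w,\qquad Lw=\widetilde P(wv),\qquad L_0=L,\quad L_{j+1}=[V,L_j].$$
Every $L_j$ has order at most $p$. For integers $N\ge p$ and $\ell\ge0$, the linear map
$$T(\widetilde P,v)\,w=\big(j^{N-1}Vw,\ j^{N-p}L_0w,\ \dots,\ j^{N-p}L_\ell w\big)$$
is therefore well defined on $N$-jets $w$ at $h=0$ with $w(0)=0$. It depends continuously on $j^{N+\ell}v$ and on finitely many derivatives of the coefficients of $\widetilde P$.

**Lemma B.2.** *If $T(P_*,v)$ is injective for some attainable $v$, then Proposition B.1 holds with $n=N+\ell$.*

*Proof.* Choose finite signed combinations of currents with $u^{(e)}(o+h)=v_e(h)+O(\|h\|^{e+1})$, and set $u^\tau=\sum_e\tau^{-e}u^{(e)}$. In the variable defined by $(\varepsilon,y)=o+\tau h$, we have $u^\tau\to v$ and $\tau^pP\to P_*$ as $\tau\downarrow0$, with all derivatives at $h=0$.

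Injectivity is an open condition. Fix $\tau$ for which $T(\tau^pP,u^\tau)$ is injective. Then $T(\tau^pP,u)$ is injective for all $u\in\mathcal S_n$ near $j^nu^\tau$.

For such $u$, suppose that $wu\in\mathcal S_n$. Subtracting a constant, assume $w(o)=0$. Both $u$ and $wu$ agree to order $n$ with signed combinations of currents. Hence
$$Vw=\operatorname{Div}(wu)-w\operatorname{Div}u=O(\|h\|^n),\qquad Lw=O(\|h\|^{n-p+1}).$$
Each $L_jw$ is a combination of terms $V^aLV^{j-a}w$, so it is $O(\|h\|^{n-p-j+1})$. Thus $Tw=0$, and $j^Nw=0$. □

### B.4 Separating a relation by weights

Choose $\lambda_1,\dots,\lambda_D$ linearly independent over $\mathbb Q$, and put $\lambda_0=-\sum_{i\ge1}\lambda_i$. With $\mathbf 1=(1,\dots,1)$, every $\gamma\in\mathbb Z^{D+1}$ satisfies
$$\lambda^\top\gamma=0\iff\gamma\in\mathbb Z\mathbf 1. \tag{7}$$

We shall choose coordinates $\xi=\mathbf 1+Mh$ with $M$ invertible, transforming vector fields accordingly. Consider the divergence-free field $v=\Lambda\xi$, where $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_D)$. Writing $P_*v=\sum c_{j,\alpha}\partial^\alpha v_j$ in these coordinates gives
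$$V=\sum_j\lambda_j\xi_j\partial_j,\qquad L=\sum_{j,\,|\alpha|=p}c_{j,\alpha}\lambda_j\,\partial^\alpha\circ\xi_j=\sum_{\gamma\in\Gamma}L^\gamma .$$
Here $\Gamma=\{e_j-\alpha:|\alpha|=p\}$, and $L^\gamma$ collects the terms with $e_j-\alpha=\gamma$. Set $\ell=|\Gamma|$.

We have $[V,L^\gamma]=(\lambda^\top\gamma)L^\gamma$. Every $\gamma\in\Gamma$ has coordinate sum $1-p$, so these eigenvalues are distinct by (7). Vandermonde inversion expresses each $L^\gamma$ as a constant linear combination of $L_0,\dots,L_\ell$.

For $j\ne i$, the weight $e_j-pe_i$ comes from a single term. Therefore every $w\in\ker T(P_*,\Lambda\xi)$ satisfies
$$c_{j,pe_i}\;j^{N-p}\big(\xi_j\,\partial_i^pw\big)=0\qquad(j\ne i). \tag{8}$$
One relation has thus been split into an equation for each coordinate direction.

### B.5 Relations of order one

Here $P_*v=\operatorname{Div}(Cv)$ with $C\in\mathcal C$, and $C$ is not scalar by (6). Put $H=\nabla^2f(z_*)$ and $\pi=\pi_{z_*}$.

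**An attainable diagonal field.** For symmetric $S$, apply $\frac12\sum S_{ab}\partial_a\partial_b$ to the family (4) at $z_*$. The result is an element $(0,U)$ of $\mathcal S_1$. Since $\nabla f(z_*)=0$ and $\pi\hat z_*=0$, it satisfies
$$\pi U=SH\pi,\qquad\operatorname{tr}U=0.$$
Take a basis $t_1,\dots,t_D$ orthonormal for $-H$. Set $\omega_i=-t_i^\top H$ and $S=-\sum_i\lambda_it_it_i^\top$. Then $\omega_i\pi$ is a left eigenvector of $U$ with eigenvalue $\lambda_i$, and the remaining eigenvalue is $\lambda_0$. Use the left eigenvectors as the rows of $M$. The field $\Lambda\xi$ is then attainable.

**Choice of the basis.** Suppose that every nonzero covector $\omega\pi$ were a left eigenvector of $C$. They would share one eigenvalue. After subtracting a multiple of $I$, we would have $C=\hat z_*\eta^\top$ with $\eta\ne0$. The function
$$Y_C^\top\nabla f=(\eta^\top\hat z)\,(z_*-z)^\top\nabla f(z)$$
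would be affine and $O(\|z-z_*\|^2)$, hence zero. This is impossible, because $(z_*-z)^\top\nabla f>0$ in a punctured neighborhood of $z_*$.

The covectors $\omega$ for which $\omega\pi$ is a left eigenvector of $C$ therefore lie in finitely many proper subspaces. Choose the orthonormal basis so that every $\omega_i$ avoids them. Each row $i\ge1$ of $C$ then has a nonzero off-diagonal entry $C_{ij}=c_{j,e_i}$.

Take $N=1$ and $w\in\ker T$. Equation (8) gives $\partial_iw=0$ for $i\ge1$, and the component $Vw$ gives $\partial_0w=0$. Hence $T$ is injective, and Lemma B.2 applies.

### B.6 Relations of higher order

Let $p\ge2$. The field $\Lambda\xi$ is now attainable in any coordinates. However, $T$ may annihilate polynomials in its first integral $\Pi=\xi_0\cdots\xi_D$. We remove these by a perturbation.

Choose $q\in\{p-2,p-1\}$ with $q\not\equiv1\pmod{D+1}$. Put
$$\phi=\xi_1^qe_0,\qquad\sigma=q\lambda_1-\lambda_0\ne0 .$$
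The fields $\Lambda\xi+\delta\phi$ are divergence-free of degree less than $p$, so they are attainable. Since $V(\phi^\top\nabla\Pi^k)=\sigma\,\phi^\top\nabla\Pi^k$, the fields
$$W_k=\Pi^k\phi-\sigma^{-1}(\phi^\top\nabla\Pi^k)\,\Lambda\xi$$
are divergence-free as well. For $k\ge1$, the field $W_k$ has a nonzero $e_1$ component and is homogeneous of degree $k(D+1)+q\ge p$.

**Choice of coordinates.** We use the classical fact that each $\mathcal W_e$ is irreducible under $GL_{D+1}$. Indeed, by Pieri's rule (Fulton & Harris, 1991, §15.3), the homogeneous fields of degree $e\geq1$ have exactly two irreducible summands, and Div maps onto one of them.

In particular, $\mathcal W_p$ is spanned by fields $(\zeta^\top\xi)^pa$ with $\zeta^\top a=0$. By (6), $P_*$ does not annihilate one of these. It then does not annihilate $(\zeta^\top\xi)^ea$ for any $e\ge p$.

The orbit of any nonzero $W\in\mathcal W_e$ spans $\mathcal W_e$. For $e\ge p$ and a field $W$ given by a fixed formula in $\xi$, the condition $P_*W\ne0$ therefore holds on a nonempty Zariski-open set of matrices $M$. Intersecting finitely many such sets, we choose $M$ with
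$$P_*(\xi_i^pe_j)=p!\,c_{j,pe_i}\ne0\quad(i\ne j),\qquad P_*W_k\ne0\quad(1\le k<p). \tag{9}$$
Set $N=(D+2)p+\ell$ and $T_\delta=T(P_*,\Lambda\xi+\delta\phi)$. Below, $V$ and $L$ refer to $\delta=0$.

**The kernel at $\delta=0$.** Represent $w\in\ker T_0$ by a polynomial of degree at most $N$. By (8) and (9), $\partial_i^pw$ has zero $(N-p)$-jet at $\xi=\mathbf 1$, so it vanishes identically. Thus $w$ has degree less than $p$ in each variable.

It follows that $Vw$ has degree less than $N$, so it too vanishes identically. By (7),
$$w=\sum_{k<p}a_k\Pi^k. \tag{10}$$

**The perturbation removes this kernel.** Suppose that no $T_\delta$ is injective. Its entries are polynomial in $\delta$, so there is a polynomial family $w+\delta w'+\cdots\in\ker T_\delta$ with $w\ne0$. This $w$ has the form (10). Since $w(\mathbf 1)=0$, some $a_k$ with $k\ge1$ is nonzero. The polynomial
$$\psi=\sum_{k\ge1}a_kP_*W_k$$
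is then nonzero by (9), because its summands have different degrees.

The terms of order $\delta$ in the first two components of $T_\delta$ give
$$Vw'+\phi^\top\nabla w=O(\|h\|^N),\qquad Lw'+P_*(w\phi)=O(\|h\|^{N-p+1}).$$
Put $\tilde w=w'+\sigma^{-1}\phi^\top\nabla w$. Since $P_*\phi=0$, these equations become
$$V\tilde w=O(\|h\|^N),\qquad L\tilde w+\psi=O(\|h\|^{N-p+1}).$$

Let $\chi(t)=\prod_{\gamma\in\Gamma}(t-\lambda^\top\gamma)$. Each operator $\chi(V)L^\gamma=L^\gamma\chi(V+\lambda^\top\gamma)$ has $V$ as a right factor. Applying $\chi(V)$ to the second equation therefore gives
$$\chi(V)\psi=O(\|h\|^{N-p-\ell+1}).$$
The left side is a polynomial of degree less than $(D+1)p=N-p-\ell$, so it is zero.

On the other hand, each monomial $\xi^\beta$ of $\psi$ satisfies
$$|\beta|\equiv q-p\not\equiv1-p\pmod{D+1}.$$
Hence $\beta-\gamma\notin\mathbb Z\mathbf 1$ for every $\gamma\in\Gamma$, and $\chi(V)\xi^\beta=\chi(\lambda^\top\beta)\xi^\beta\ne0$ by (7). This forces $\psi=0$, a contradiction.

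Some $T_\delta$ is therefore injective. Lemma B.2 completes the proofs of Proposition B.1 and Theorem 2.3. □

## C Proofs of the Corollaries

**D-finite kernels.** Choose functions $k_1,\dots,k_r$ that form a basis for the derivatives of $K$ over the rational functions, with $k_1=K$. There is a nonzero polynomial $q$ such that each $q\,\partial_ik_j$ is a polynomial combination of this basis.

For $j+|\beta|\le n$, the function $q^n\mathcal E^j\partial^\beta(z_1K)$ is then a combination of the basis with polynomial coefficients of degree $O(n)$. These $\binom{n+D+1}{D+1}$ functions lie in a space of dimension $O(n^D)$. They are dependent for large $n$, so $K$ belongs to class L. This applies to $\prod_jk(z_j)$ whenever $k$ is D-finite.

**Other products.** If $k$ is not D-finite, the functions $t^ak^{(l)}(t)$ are linearly independent. So are their tensor products $z^\gamma\partial^\beta K$. Thus no nonzero differential operator with polynomial coefficients annihilates $K$.

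The operators $\mathcal E^j\partial^\beta\circ z_i$ have principal symbols $(z^\top\zeta)^j\zeta^\beta z_i$. These are linearly independent: separate them by degree in $z$, and then cancel $(z^\top\zeta)^j$. Hence $K$ is outside class L. By Lemma A.1(a), a closure would have $\Delta\ne0$ for some law charging the basis points, contradicting Theorem 2.3(ii). This proves Corollary 2.4.

**One Gaussian coordinate.** The identity $\partial_1K+z_1K=0$ gives the relation $\varepsilon\partial_{y_1}u_0+u_1=0$. It fails for the constant field $e_1$, so it is nontrivial. Lemma A.2 and Theorem 2.3 prove Corollary 2.5. □

## D Symmetric Sources

### D.1 Proof of Theorem 3.1

For radial $K$, the field $zK(z)$ has a symmetric Jacobian. So does $\rho m$, whose Jacobian is $\rho(A+ms^\top)$. Therefore
$$A-A^\top=sm^\top-ms^\top .$$
Applying this matrix to $m$ gives $s=s_\perp+\beta m$ for a scalar function $\beta$.

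The continuity equation reads $\partial_\varepsilon\log\rho+m^\top s=-\operatorname{div}m$. Its gradient is $\mathcal Ls=-\nabla\operatorname{div}m$, that is,
$$\mathcal Ls_\perp+(\partial_\varepsilon\beta+m^\top\nabla\beta)\,m+\beta\,\mathcal Lm=-\nabla\operatorname{div}m .$$
Take the inner product with $g$. Since $g^\top m=0$ and $g^\top\mathcal Lm=\|g\|^2$, this determines $\beta$ and proves (3).

To obtain a closure by clearing denominators, we need one law and query with $m\ne0$ and $g\ne0$. Choose nonzero orthogonal vectors $a,y$ with $\nabla K(y-a)\ne0$. Give the points $\pm a$ unequal positive masses, so that $b=\varphi a$ for a scalar function $\varphi$.

On the hyperplane $a^\perp$, the function $\varphi$ equals a constant $\varphi_0\ne0$ for all $\varepsilon$. At $(1,y)$ its gradient is $ca$, where $c\ne0$ because $\nabla K(y-a)\neq0$. At this query,
$$m=y-\varphi_0a,\qquad\partial_\varepsilon m=-m,\qquad A=I-caa^\top,\qquad\mathcal Lm=m+2c\varphi_0\|a\|^2a .$$
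The last vector is not parallel to $m$, so $g\ne0$. □

### D.2 Proof of Theorem 3.2

After a linear change of coordinates, assume $\nabla^2f(0)=-I$. Let $\mathcal Y=\{Y_C:C\in\mathcal C\}$. It consists of the fields
$$Y(z)=a+Bz+(c^\top z)z$$
for which $Y^\top\nabla f$ is affine. Write $\mathcal Y(z)$ for the space of their values at $z$.

**3 implies 2, and 2 implies 1.** For the listed kernels, $\nabla f=-z/(1+\kappa\|z\|^2)$ with $\kappa\ge0$. The fields $e_i+\kappa z_iz$ lie in $\mathcal Y$ and span $\mathbb R^D$ at every point. Since $I\in\mathcal C$, it follows that $\mathcal C\hat m=\mathbb R^{D+1}$ for all $m$.

If $u$ and $wu$ both lie in $\mathcal S_1$, then (5) gives $\nabla w(o)\perp\mathcal C\hat m$. Thus $\nabla w(o)=0$, and $\mathcal J_1$ determines the score. Equation (1) then gives Full.

**A necessary condition.** Let $\mu$ charge the basis points, and suppose that $m\notin\mathcal Y(m)$ at $o$. Since $\pi_me_0=-m$, we have $e_0\notin\mathcal C\hat m$. Choose $\eta\perp\mathcal C\hat m$ with $\eta_0\ne0$.

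By (5) and Lemma A.1(b), the jet $(1+t\eta^\top h)u$ comes from a positive measure for small $t$. It has the same $\mathcal J_1$ and has Full readout $F+t\eta_0$.

Because $K>0$, the posterior weights of a finitely supported law can be chosen freely. Adding one suitable atom to the basis points thus realizes any value of $m$. Condition 1 therefore implies
$$m\in\mathcal Y(m)\quad\text{for every }m\in\mathbb R^D. \tag{11}$$

**The structure of $\mathcal Y$.** Separating the even and odd parts of $Y^\top\nabla f$ and expanding at zero gives
$$(Bz)^\top\nabla f=0,\qquad\big(a+(c^\top z)z\big)^\top\nabla f=-a^\top z. \tag{12}$$
Both parts of $Y$ therefore lie in $\mathcal Y$. The quadratic term of the first identity shows that $B$ is skew-symmetric. The second identity shows that $a=0$ forces $c=0$.

Let $E$ be the space of constant terms $a$ that occur. Take any linear field $Bz$ and any even field $a+(c^\top z)z$ in $\mathcal Y$. Their Lie bracket is $-Ba+(c^\top Bz)z$. By (12) it sends $f$ to $-a^\top Bz$, so it lies in $\mathcal Y$. Hence every such $B$ preserves $E$, and therefore also $E^\perp$.

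**1 implies 3.** For $m\in E^\perp$, condition (11) gives $m=a+Bm+(c^\top m)m$. Then $a\in E\cap E^\perp$, so $a=c=0$. Now $m=Bm$ with $B$ skew-symmetric, so $m=0$. Thus $E=\mathbb R^D$.

By (12), there is then a matrix $M$ with
$$\nabla f+(\mathcal Ef)\,Mz=-z. \tag{13}$$
The cubic Taylor term of $\nabla f$ is $\|z\|^2Mz$. Its Jacobian $\|z\|^2M+2Mzz^\top$ must be symmetric. Summing over $z=e_1,\dots,e_D$ shows that $M$ is symmetric. Then $Mz$ is parallel to $z$ for every $z$, so $M=\kappa I$.

Taking the inner product of (13) with $z$ gives $(1+\kappa\|z\|^2)\mathcal Ef=-\|z\|^2$. This forces $\kappa\ge0$, and hence $\nabla f=-z/(1+\kappa\|z\|^2)$. Integrating gives the kernels in 3, with $\nu>0$ because $K$ is integrable.

**Radial kernels.** Here $E$ is invariant under the orthogonal group. If 3 fails, the preceding argument shows that $E\neq\mathbb R^D$, so $E=\{0\}$. Every field in $\mathcal Y$ is then linear and skew-symmetric, and $m\notin\mathcal Y(m)$ whenever $m\ne0$.

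If a closure of order one existed, Lemma A.1(a) would give a law charging the basis points with $\Delta\ne0$ and $m\ne0$. The perturbation above changes its Full readout while fixing $\mathcal J_1$, a contradiction. □

## E Proof of the Logistic Obstruction

We show that homogeneous measures can realize an open set of jets of the posterior numerator. This freedom is enough to absorb a change of dimension.

For $\omega\in(0,\infty)^D$, let $\nu_{\omega,d}$ be the image of $r^{d-1}\mathrm dr$ on $(0,\infty)$ under $r\mapsto-r\omega$. At $\varepsilon=1$, its numerator $\mathbf N=\rho b$ is
$$\mathbf N(y)=-\omega\int_0^\infty r^dK(y+r\omega)\,\mathrm dr .$$
Integration by parts gives $\operatorname{div}\mathbf N=d\rho$. Every finite positive combination with a common $d$ therefore satisfies
$$b=d\,\mathbf N/\operatorname{div}\mathbf N. \tag{14}$$

**Lemma E.1.** *For $d>2D+n$, the $(n+1)$-jets of these numerators at $y=0$ span all $(n+1)$-jets of maps $\mathbb R^D\to\mathbb R^D$.*

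*Proof.* The logistic scale is immaterial, so on the positive orthant we may write
$$K(z)=\sum_{l\in\mathbb N_+^D}\kappa_le^{-l^\top z},\qquad\kappa_l=\prod_j(-1)^{l_j-1}l_j .$$
A linear functional annihilating all the jets corresponds to a polynomial vector $Q$ of degree at most $n+1$ with
$$\sum_l\kappa_l\,\frac{\omega^\top Q(l)}{(l^\top\omega)^{d+1}}=0\qquad\text{for all }\omega\in(0,\infty)^D. \tag{15}$$
The bound on $d$ gives absolute convergence and justifies termwise integration. By holomorphic continuation, (15) holds whenever every $\operatorname{Re}\omega_j>0$.

Fix a primitive $l_*\in\mathbb N_+^D$ with even coordinate sum, so that $\kappa_{jl_*}=j^D\kappa_{l_*}$. Choose a real $\omega_*\perp l_*$ that is orthogonal to no other integer direction. Such vectors are dense in $l_*^\perp$.

Substitute $\omega=\tau\mathbf 1+\mathrm i\omega_*$ in (15), multiply by $\tau^{d+1}$, and let $\tau\downarrow0$. Since $|l^\top\omega|\ge\tau\|l\|_1$, dominated convergence applies, and only the multiples of $l_*$ survive. Write $Q_e$ for the homogeneous parts of $Q$ and $\zeta$ for the Riemann zeta function. We obtain
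$$\omega_*^\top\widetilde Q(l_*)=0,\qquad\widetilde Q=\sum_e\zeta(d+1-D-e)\,Q_e .$$
All these zeta values are positive, and $\widetilde Q(l_*)$ is parallel to $l_*$.

The allowed $l_*$ are Zariski dense. Indeed, take $l_2$ odd, $l_3,\dots,l_D$ even, and $l_1$ any sufficiently large prime. Thus $\widetilde Q(l)$ is parallel to $l$ identically, and so is each $Q_e(l)$. Since $D\ge2$, this gives $Q(l)=q(l)\,l$ for a polynomial $q$.

Equation (15) now reads $\sum_l\kappa_lq(l)(l^\top\omega)^{-d}=0$. The same limit, with $\tau^d$, gives $\sum_e\zeta(d-D-e)q_e(l_*)=0$ for all allowed $l_*$. Hence $q=0$. □

*Proof of Theorem 4.1.* Choose $\omega_1,\dots,\omega_r$ whose numerator jets form a basis for one large $d$. Their determinant is analytic in $d>0$, so they form a basis for every $d_*$ outside a discrete set.

Let $\mathbf N_*$, $\rho_*$ and $b_*$ be the fields of $\sum_i\nu_{\omega_i,d_*}$. All coordinates of $b_*(0)$ are negative, so $b_*^\top\nabla\psi=1$ has a smooth solution near zero. The field $\mathbf N_d=e^{(d-d_*)\psi}\mathbf N_*$ satisfies
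$$\operatorname{div}\mathbf N_d=d\,e^{(d-d_*)\psi}\rho_*,\qquad d\,\mathbf N_d/\operatorname{div}\mathbf N_d=b_* .$$

For $d$ near $d_*$, there are weights $t_i(d)$ near one such that the numerator of $\nu_d=\sum_it_i(d)\nu_{\omega_i,d}$ has the same $(n+1)$-jet as $\mathbf N_d$. By (14), the denoiser of $\nu_d$ has the same $n$-jet in $y$ as $b_*$. Homogeneity gives $m(\varepsilon,y)=m(1,y/\varepsilon)$, so all of $\mathcal J_n$ at $o$ is independent of $d$. It also gives $F=d$ there.

Let $\mu_d$ be the normalized restriction of $\nu_d$ to the unit ball. Its values of $\mathcal J_n$ and $F$ at $(\varepsilon,0)$ equal those of $\nu_d$ restricted to $B(0,1/\varepsilon)$, evaluated at $o$. Since $K$ and its derivatives decay exponentially, these values converge to those of $\nu_d$. Both assertions follow. □
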